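# A Deterministic Polynomial Cutting Plane Method with Contraction Factor 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a cutting plane method for a convex set in $[-1,1]^m$ that is either empty or contains a ball of radius $\epsilon$. The method is deterministic, runs in oracle-polynomial time, and makes at most $1+4.482\,m\ln(1/\epsilon)$ calls to a separation oracle. The smallest leading constant previously known to us for a deterministic polynomial method is about $5.177$.

## 1 Overview

- Earlier bounds and the new bound
- Paired ellipsoids
- Convergence proof for the feasibility problem
- A variant for optimization
- Conclusions

## 2 Introduction

- We want a point in a convex set $C\subseteq[-1,1]^m$ given by a **separation oracle**. The set is empty or contains a Euclidean ball of radius $\epsilon\le1$.

- Mitchell, Andersen, Roos and Terlaky [10, Theorem 3] bound the numbers of added constraints and Newton steps by $O(m^2/\epsilon^2)$, following Goffin, Luo and Ye [3].

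- For $\epsilon\le1/2$, the **optimal order** for the number of oracle calls is $m\ln(1/\epsilon)$. See [11, 14, 6, 12] for lower bounds and fast algorithms. What remains to be improved in this count is the **leading constant**.

- The best constant we know for a deterministic polynomial method comes from the **method of inscribed ellipsoids** of Tarasov, Khachiyan and Erlikh [13].
  - Khachiyan [8] showed that each cut multiplies the volume of the largest inscribed ellipsoid by at most about $0.844$.
  - The sharp dimension-free factor is $\sqrt e/2\approx0.824$; see Zhou [15]. So this one-step bound cannot be improved.

- We impose an additional restriction on the ellipsoid for each **pair of constraints**. The factor then drops to $4/5$.

| Method | Constant in $m\ln(1/\epsilon)$ as $\epsilon\to0$ | Known polynomial implementation |
|---|---|---|
| Lower bound [11] | 1.443 | |
| Center of gravity [9, 5] | 2.180 | randomized, with approximate centers [2] |
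| Inscribed ellipsoids [13, 8, 15] | 5.177 | deterministic |
| **Theorem 3 below** | **4.482** | **deterministic** |

- The improvement is among **deterministic polynomial** methods, and it does not reach the center of gravity constant. We do not use the homogeneous embedding of [10]. Recentering is shown to take polynomial time, not $O(1)$ Newton steps.

## 3 Paired ellipsoids

Let $P=\{y:a_i^Ty\le c_i,\ i=1,\dots,n\}$ be bounded with nonempty interior. For an interior point $y$, put
$$u_i(y):=-\frac{a_i}{c_i-a_i^Ty},\qquad \gamma:=1.7 .$$
Write $|\cdot|$ for the Euclidean norm and $\|u\|_Q:=\sqrt{u^TQu}$. A positive definite matrix $Q$ is **admissible** at $y$ if
$$\|u_i(y)\|_Q\le1,\qquad \|u_i(y)-u_j(y)\|_Q\le\gamma\qquad\text{for all }i,j. \tag{1}$$
Define
$$F_P(y):=\min\{-\tfrac12\ln\det Q:\ Q\text{ admissible at }y\},\qquad \Phi(P):=\min_yF_P(y).$$

The first condition in (1) says that the ellipsoid $\{y+Q^{1/2}z:|z|\le1\}$ lies in $P$. The second restricts it further when two nearby facets face each other. It bounds the ellipsoid in the norm of the classical Hilbert metric of $P$ at $y$.

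### Properties of $F_P$

1. The minima are **attained**, and $F_P\to\infty$ at the boundary. Indeed, a lower bound on the volume of an ellipsoid in $P$ bounds its shortest axis from below.

2. Shrinking $P$ can only **increase** $\Phi$. By Farkas' lemma, the vector $u(y)$ of any valid inequality lies in the convex hull of the $u_i(y)$, so redundant inequalities do not affect (1).

3. An invertible **affine map** with linear part $T$ changes $F_P$ by $-\ln|\det T|$.

4. If $P$ contains the **ball** of radius $r$ about $y$, then $F_P(y)\le m\ln(2/(\gamma r))$. Take $Q=(\gamma r/2)^2I$.

5. If $P$ lies in the **cube** $[-1,1]^m$, then $\Phi(P)\ge m\ln(2/\gamma)>0$. Each pair of opposite faces gives $Q_{jj}\le\gamma^2/4$, and Hadamard's inequality applies.

### Optimality conditions

Fix an interior point. Choose coordinates in which it is the origin and its optimal matrix is $I$. Write $u_i:=u_i(0)$, and scale the constraints so that the slacks at a point $v$ are $s_i=1+u_i^Tv$. Then $u_i(v)=u_i/s_i$.

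A **contact** is a unit vector $g$ of one of two kinds.

- A **single contact** is $g=u_i$. Put $\ell_g(v):=s_i-1$.
- A **pair contact** is $g=(u_i-u_j)/\gamma$. Put $h:=(u_i+u_j)/\gamma$, $\omega:=g^Th$, and
$$\ell_g(v):=\tfrac{1+\omega}2(s_i-1)+\tfrac{1-\omega}2(s_j-1).$$

For a pair contact we have $|h\pm g|\le2/\gamma$, so
$$|h|^2+2|\omega|\le\nu:=0.3841,\qquad|\omega|\le0.177. \tag{2}$$

For both kinds, $-\ell_g(v)$ is the derivative of $\ln|g|$ as the base point moves in the direction $v$. Scaling $Q$ down makes every constraint in (1) strict, so the Karush–Kuhn–Tucker conditions hold. As in John [7], they give weights $x_g\ge0$ on the contacts with
$$\sum_gx_g\,gg^T=I. \tag{3}$$
If the origin minimizes $F_P$, the weights can be chosen so that also
$$\sum_gx_g\,\ell_g(v)=0\quad\text{for all }v. \tag{4}$$

### Comparing two ellipsoids

Let $Q$ be admissible at $v$, and put $\Delta:=-\frac12\ln\det Q$. Take a unit vector $a$ and parameters $0\le\lambda\le1/3$ and $0\le\kappa\le3/5$. Define
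$$R:=(I-\lambda aa^T)^{1/2},\qquad L:=\tfrac12\ln(R^{-1}QR^{-1}),$$
so that $|e^LRu|=\|u\|_Q$ for every $u$. For each contact put
$$t:=a^Tg,\qquad\alpha:=|Rg|^2=1-\lambda t^2,$$
$$\Pi_g:=\ell_g(v)-\kappa t\,g^Tv+\lambda t^2-(Rg)^TL(Rg).$$
By (3), $\sum x_gt^2=1$ and $\sum x_gt\,g=a$.

We use Jensen's inequality in the form $z^TLz\le\ln|e^Lz|$ for unit vectors $z$. (Summing it over a decomposition of the identity is a standard proof of the Ball–Barthe determinant inequality [1].)

**Lemma 1** *We have*
$$\Delta+\sum_gx_g\ell_g(v)\ \ge\ \kappa a^Tv-\lambda\ln\|a\|_Q-\lambda-\tfrac12(1-\lambda)\ln(1-\lambda)+\sum_gx_g\Pi_g .$$

*Proof.* By (3), $\lambda aa^T+\sum x_g(Rg)(Rg)^T=I$. Hence
$$\Delta=-\tfrac12\ln(1-\lambda)-\operatorname{tr}L=-\tfrac12\ln(1-\lambda)-\lambda a^TLa-\sum_g x_g(Rg)^TL(Rg).$$
Jensen's inequality gives $a^TLa\le\ln\|a\|_Q-\frac12\ln(1-\lambda)$. Now substitute the definition of $\Pi_g$. ∎

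**Lemma 2** *For a single contact with slack $s$ at $v$, put $Y:=\|g/s\|_Q\le1$. Then*
$$\Pi_g\ge(1-\kappa t)(s-1)-\alpha\ln(sY)+\tfrac12\alpha\ln\alpha+\lambda t^2, \tag{5}$$
*and consequently*
$$\Pi_g\ge\kappa t+\alpha\ln(1-\kappa t)-\tfrac12\alpha\ln\alpha. \tag{6}$$

*Proof.* Jensen's inequality for $Rg/\sqrt\alpha$ gives (5). The right side of (5) is smallest at $Y=1$ and $s=\alpha/(1-\kappa t)$, which gives (6). ∎

A pair contact needs more work, because $u_i(v)-u_j(v)$ rotates as $v$ moves.

**Lemma 3** *For a pair contact, put $d:=\frac12\ln(s_j/s_i)$, $\tau:=2\kappa t/\gamma$, and*
$$p:=\lambda|t|\sqrt{1-t^2}\,(0.62-1.6|\omega|),\qquad q:=\tfrac12\min\{\alpha-\nu+2|\omega|,\ \alpha(1-\nu)\}.$$
*Then $\Pi_g\ge G-\frac12\alpha\ln\alpha$, where*
$$G:=\alpha\big[\ln(\cosh d+(\tau-\omega)\sinh d)+\omega d\big]-p|d|+q\,d\tanh d. \tag{7}$$

*Proof.* Number the two constraints 1 and 2, and let $\bar s:=\sqrt{s_1s_2}$. For $0\le\theta\le1$ define
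$$z_i(\theta):=\Big(\frac{\sqrt\alpha}{s_i}\Big)^{\theta}e^{\theta L}\frac{Ru_i}{\gamma\sqrt\alpha},\qquad z_\pm:=z_1\pm z_2,$$
$$E:=|z_-|^2,\qquad S:=|z_1|^2+|z_2|^2 .$$
Then $E(0)=1$ and $S(0)=\frac12(1+|Rh|^2/\alpha)$. Admissibility of $Q$ gives $E(1)\le1$ and $S(1)\le2/\gamma^2\le\frac12(1+\nu)$. The function $S$ is a nonnegative combination of exponentials, so it is convex. By (2), $S\le\beta:=1-q/\alpha$ throughout $[0,1]$.

Put $L_0:=L+\ln(\sqrt\alpha/\bar s)I$. Then $z_\pm'=L_0z_\pm+d\,z_\mp$. Since $L_0$ is symmetric,
$$\tfrac12E''=2|z_-'|^2+d^2\big(|z_-|^2-|z_+|^2\big)\ge2d^2(E-\beta).$$
The maximum principle gives
$$E(\theta)-\beta\le(1-\beta)\frac{\cosh(d(2\theta-1))}{\cosh d},$$
with equality at $\theta=0$. Therefore $\frac\alpha2E'(0)\le-q\,d\tanh d$.

Direct differentiation gives
$$\tfrac\alpha2E'(0)=(Rg)^TL_0(Rg)+d\,(Rg)^T(Rh).$$
Here $(Rg)^T(Rh)=\alpha\omega-\lambda t\,a^T(h-\omega g)$. The vector $h-\omega g$ is orthogonal to $g$, and its length is at most $\sqrt{\nu-2|\omega|}\le0.62-1.6|\omega|$. Thus
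$$(Rg)^TL(Rg)\le\alpha\ln\bar s-\tfrac12\alpha\ln\alpha-\alpha\omega d+p|d|-q\,d\tanh d .$$

Finally,
$$\ell_g(v)-\kappa t\,g^Tv=\bar s\,\big(\cosh d+(\tau-\omega)\sinh d\big)-1,$$
and $|\tau-\omega|<1$. Substitute the last two displays into $\Pi_g$ and minimize over $\bar s>0$. ∎

Two elementary bounds will be used with (7). First, $\ln(\cosh d+\mu\sinh d)\ge\mu d$ for $|\mu|\le1$, so
$$G\ge\alpha\tau d-p|d|+q\,d\tanh d. \tag{8}$$
Second,
$$x\tanh x\ge rx-0.28r^2\qquad(x\ge0,\ 0\le r\le1). \tag{9}$$
To see this for $r>0$, put $x=rz$. Concavity gives $\tanh x\ge r\tanh z$, and $z(1-\tanh z)=2z/(e^{2z}+1)\le0.28$.

## 4 Convergence for the feasibility problem

- Given $y$, the oracle either confirms that $y\in C$, or returns $a_0\ne0$ with $a_0^Tz\le a_0^Ty$ for all $z\in C$.
- For statements about running time, $\epsilon$ is rational and we use the oracle model of [4]. The answers are rational, with size polynomial in the size of the query.
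- A point $y$ is an **approximate center** of $P$ if $F_P(y)\le\Phi(P)+10^{-9}$.

### The algorithm

1. **Initialize** with $P=[-1,1]^m$ and $k=0$.
2. If $(4/5)^k<\epsilon^m$, **STOP with infeasibility**.
3. Use linear programming to find $z$ with $z\pm\epsilon e_j\in P$ for all coordinate vectors $e_j$. If there is none, **STOP with infeasibility**.
4. Compute an **approximate center** $y$ of $P$ and submit it to the oracle.
5. If $y\in C$, **STOP with feasibility**.
6. **Add** the cut through $y$, increase $k$ by one, and go to step 2.

### Finding a new approximate center

Put $\eta:=10^{-4}$.

**Theorem 1** *The function $F_P$ is convex. In the coordinates of Section 3 at a minimizer of $F_P$, every approximate center has length at most $\eta$. Step 4 can be carried out deterministically in time polynomial in the encoding lengths of $P$ and $\epsilon$, using $O(\ln(2m/\epsilon))$ bits for each coordinate of $y$.*

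*Proof.* **Convexity.** Take $\lambda=\kappa=0$ at any base point. By (6) and (8), every $\Pi_g$ is nonnegative. Lemma 1 gives
$$F_P(v)\ge F_P(0)-\sum_gx_g\ell_g(v).$$
So $F_P$ has a subgradient at every interior point, and it is convex.

**Distance.** Let the base point be a minimizer, and let $v\neq0$. Take $\lambda=0$, $\kappa=\eta/4$ and $a=v/|v|$. For a single contact, (6) gives $\Pi_g\ge-\kappa^2t^2$. For a pair contact we have $p=0$ and $q>0.3$. Then (8) and (9), with $r=|\tau|/q$, give
$$\Pi_g\ge-0.28\tau^2/q\ge-2\kappa^2t^2 .$$
By Lemma 1 and (4), $F_P(v)-\Phi(P)\ge\kappa|v|-2\kappa^2$. If $|v|>\eta$, this exceeds $\eta^2/8>10^{-9}$.

**Computation.** Return to the original coordinates. After step 3, $P$ contains the ball of radius $\epsilon/m$ about $z$. Put $U:=m\ln(4m/\epsilon)+2$, rounded up to an integer, and consider
$$K:=\{(y,f):F_P(y)\le f\le U\}.$$
This is a convex body. By Properties 4 and 5, it lies in $[-1,1]^m\times[0,U]$ and contains the ball of radius $\epsilon/(2m)$ about $(z,U-1)$.

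For rational interior $y$, the value $F_P(y)$ is given by a determinant maximization problem with $O(n^2)$ rational linear constraints on $Q$. The ellipsoid method solves it in time polynomial in the data and the number of digits required. This provides a weak membership oracle for $K$.

We use the Yudin–Nemirovskii theorem [4, Section 4.3]: weak linear optimization is deterministically oracle-polynomial over a convex body with a weak membership oracle and known inner and outer balls. Apply it to minimize $f$ over $K$, with tolerance a sufficiently small constant times $\epsilon/(mU)$.

Move the result a fraction $10^{-10}/U$ of the way to $(z,U-1)$. A ball of radius of order $\epsilon/(mU)$ about the new point lies in $K$ and has $f\le\Phi(P)+10^{-9}$ throughout. Rounding within that ball gives the required point. ∎

### Progress after adding a cut

**Theorem 2** *Let $P^+$ be obtained from $P$ by adding a constraint through an approximate center. Then $\Phi(P^+)\ge\Phi(P)+\ln(5/4)$.*

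*Proof.* Use the coordinates of Section 3 at a minimizer of $F_P$. Let $\tilde v$ be the approximate center, so $|\tilde v|\le\eta$. Let $(v,Q)$ be optimal for $P^+$. Then $\Delta=\Phi(P^+)-\Phi(P)$.

Put $w:=v-\tilde v$ and $\rho:=\|w\|_{Q^{-1}}$. The vector $u_0:=u_0(v)$ of the new constraint satisfies $u_0^Tw=1$ and $\|u_0\|_Q\le1$. Hence $\rho\ge1$. Choose
$$a:=\frac{Q^{-1}w}{|Q^{-1}w|},\qquad\lambda:=\frac13,\qquad\kappa:=\frac35,\qquad\bar\rho:=\frac{\rho}{1-\eta}.$$
Then $a^Tv\ge\rho\|a\|_Q-\eta$. We will prove that every contact satisfies
$$\Pi_g+\lambda t^2\ln\bar\rho+0.1077\,t^2\ge0. \tag{10}$$

This is enough. For $\sigma>0$ we have $\kappa\rho\sigma-\lambda\ln\sigma-\lambda\ge\lambda\ln(\kappa\rho/\lambda)$. So Lemma 1, (4) and (10) give
$$\Delta\ge\tfrac13\ln2.7-0.1077-0.6\eta+\tfrac13\ln(1-\eta)>0.2232>\ln\tfrac54 .$$

The ratio $-\alpha\ln\alpha/(2t^2)$ is concave as a function of $t^2$. Its values at $t^2=0$ and $t^2=1$ are $\frac16$ and $\frac13\ln\frac32$. Therefore
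$$0.1077t^2-\tfrac12\alpha\ln\alpha\ \ge\ B(t):=0.2743t^2-0.0316t^4. \tag{11}$$

**Case 1: a single contact with $t\ge-2/3$.** We can write $\kappa t+\alpha\ln(1-\kappa t)=-t^2\psi(\kappa t)$, where
$$\psi(x):=0.36\int_0^1\frac{\theta\,d\theta}{1-x\theta}+\tfrac13\ln(1-x).$$
For $|x|\le0.6$,
$$(1-x)\psi'(x)\le0.12\max\{1-x,\,(1-x)^{-1}\}-\tfrac13<0 .$$
So $\psi(\kappa t)\le\psi(0)=0.18$ for $t\ge0$, and $\psi(\kappa t)\le\psi(-0.4)<0.2552$ for $-2/3\le t\le0$. In both ranges $t^2\psi(\kappa t)\le B(t)$. Now (6) and (11) give (10).

**Case 2: a single contact with $r:=-t\ge2/3$.** Here we use the pair formed by the contact and the **new** constraint. By (1),
$$\|2u_0-g/s\|_Q^2=2\|u_0-g/s\|_Q^2+2\|u_0\|_Q^2-Y^2\le7.78-Y^2\le(2.604/Y)^2 .$$
Also,
$$(2u_0-g/s)^Tw=1+\frac{1+g^T\tilde v}{s}\ge(1-\eta)\Big(1+\frac1s\Big).$$
The Cauchy–Schwarz inequality and $\bar\rho\ge1\ge Y$ give
$$\bar\rho/Y\ge\max\{1,\,(1+1/s)/2.604\}.$$
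Since $\alpha\ge\lambda r^2$, inequality (5) bounds the left side of (10) from below by
$$H(s):=(1+\kappa r)(s-1)-\alpha\ln s+\tfrac12\alpha\ln\alpha+(\lambda+0.1077)r^2+\lambda r^2\max\Big\{0,\ln\frac{1+1/s}{2.604}\Big\}.$$

Let $s_*:=1/1.604$. For $s\ge s_*$ the last term vanishes, and $H$ is increasing because $\alpha/(1+\kappa r)<0.61<s_*$.

For $s<s_*$ we have
$$H''(s)=s^{-2}-\lambda r^2(1+s)^{-2}>2.2 .$$
The left derivative of $H$ at $s_*$ is at most $0.6r+0.2054r^2-0.604$. On $[2/3,1]$ this is at most $0.76\max\{0,r-0.733\}$. Hence, for every $s>0$,
$$H(s)\ge H(s_*)-0.132\,(r-0.733)^2 .$$
The tangent inequality $\alpha\ln\alpha\ge\alpha\ln0.8+\alpha-0.8$ gives
$$H(s_*)\ge0.0843-0.226r+0.154r^2\ge0.154\,(r-0.733)^2 .$$
So $H\ge0$, and (10) holds.

**Case 3: a pair contact.** By Lemma 3 and (11), it suffices to show that $G\ge-B(t)$. Exchanging the two constraints if necessary, we assume $t\ge0$. Now $\tau=\frac{12}{17}t$.

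If $d\ge0$, then $G\ge0$ by (8), since $\alpha\tau\ge p$. So let $d<0$. For fixed $t$ and $d$, expression (7) is concave in $\omega$ on each of $[-0.177,0]$ and $[0,0.177]$. We need only check $\omega=0$ and $\omega=\pm0.177$.

Put $\mu:=\tau-\omega$. For $b\ge0$ with $\mu-b>-1$, differentiation in $d$ shows that
$$\min_{d\in\Re}\big\{\ln(\cosh d+\mu\sinh d)-(\mu-b)d\big\}=-J(\mu,b),$$
where
$$J(\mu,b):=\frac{1+\mu-b}2\ln\frac{1+\mu-b}{1+\mu}+\frac{1-\mu+b}2\ln\frac{1-\mu+b}{1-\mu}=\int_0^b\frac{(b-x)\,dx}{1-(\mu-x)^2}.$$
The function $J$ is a relative entropy, so it is jointly convex. Applying (9) with $r=t$ in (7) gives
$$G\ge-\alpha J(\mu,b)-0.28\,q\,t^2\qquad\text{if }\ b\ge b_0:=\tau+\frac{p-qt}{\alpha}. \tag{12}$$

*Suppose $\omega=0$.* Then $q=\frac12(\alpha-\nu)$. With $\zeta:=\sqrt{1-t^2}$,
$$b_0=t\Big(\frac7{34}+\frac{0.57615+0.62\zeta}{2+\zeta^2}\Big)\le0.613\,t,$$
because $0.407\zeta^2-0.62\zeta+0.23785$ has negative discriminant. Take $b=0.613t$. In the integral for $J$, use
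$$\frac1{1-(\tau-x)^2}\le1+\frac{(\tau-x)^2}{1-\tau^2}.$$
This gives
$$\alpha J\le0.1879\,t^2\Big(1-\frac{t^2}3\Big)\Big(1+\frac{0.273t^2}{1-0.499t^2}\Big)\le0.1879\,t^2(1+0.04t^2).$$
Also $0.28q\le0.0863-0.0466t^2$. Thus $\alpha J+0.28qt^2\le0.2742t^2-0.039t^4\le B(t)$.

*Suppose $\omega=\pm0.177$.* Then $q=0.30795\alpha$. By (12), it suffices to find $b\ge b_0$ with
$$J(\mu,b)\le T(t):=0.188t^2+\frac{0.0598\,t^4}{1-t^2/3}.$$
Since $t\sqrt{1-t^2}/\alpha\le\min\{t,\sqrt{3/8}\}$, we have
$$b_0\le\min\{0.511t,\ 0.398t+0.07\}.$$
Both choices of $b$ below are at most $\tau$. The integral for $J$ then shows that the worse sign is $\mu=\tau+0.177$.

- For $t\le0.6$, take $b=0.511t$. The integral shows that $J/t^2$ increases with $t$. At $t=0.6$ it is less than $0.18$, so $J\le T$.

- For $t\ge0.6$, take $b=0.398t+0.07$. Both $J$ and $T$ are convex in $t$. On each interval below, $J$ lies under a tangent of $T$ at both endpoints, and hence throughout.

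| Interval | Upper bounds on $J$ at the endpoints | Tangent of $T$ at | Lower bounds on the tangent at the endpoints |
|---|---|---|---|
| $[0.6,\,0.85]$ | $0.065,\ 0.150$ | $t=0.7$ | $0.072,\ 0.164$ |
| $[0.85,\,1]$ | $0.150,\ 0.269$ | $t=1$ | $0.154,\ 0.277$ |

This proves (10) in all cases. ∎

### Global convergence

**Theorem 3** *Let $C\subseteq[-1,1]^m$ be convex, and assume that it is empty or contains a ball of radius $\epsilon\le1$. The algorithm finds a point of $C$, or correctly reports infeasibility, after at most*
$$1+\frac{m\ln(1/\epsilon)}{\ln(5/4)}\ \le\ 1+4.482\,m\ln\frac1\epsilon$$
*oracle calls. The number of added constraints satisfies the same bound. The algorithm is deterministic. In the rational oracle model, its running time is polynomial in $m$ and the encoding length of $\epsilon$.*

*Proof.* Suppose $C$ is nonempty. Then every relaxation $P$ contains a ball of radius $\epsilon$, so step 3 does not stop. After $k$ cuts, Properties 4 and 5 and Theorem 2 give
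$$m\ln\frac2\gamma+k\ln\frac54\ \le\ \Phi(P)\ \le\ m\ln\frac2{\gamma\epsilon}.$$
Thus $(4/5)^k\ge\epsilon^m$, and step 2 does not stop either. So every report of infeasibility is correct.

Step 2 permits an oracle call only when $k\le m\ln(1/\epsilon)/\ln(5/4)$, which gives the count. By Theorem 1, the size of each query is bounded independently of the earlier answers. Hence all relaxations have polynomial encoding length, and steps 3 and 4 take polynomial time. ∎

## 5 A variant for optimization

- **Deep cuts** and **multiple cuts** may be added in step 6, provided that they are valid for $C$ and at least one passes through or cuts off the query point. By Property 2, the bound on oracle calls still holds.

- Let $f$ be convex and continuous on a full-dimensional polytope $P_0$, with minimizer $y^*$. Start from $P_0$ and add **subgradient cuts** at approximate centers $y^0,y^1,\dots$, stopping if a subgradient vanishes. After $N\ge1$ cuts,
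$$\min_{k<N}f(y^k)-f(y^*)\le(4/5)^{N/m}\Big(\max_{P_0}f-f(y^*)\Big).$$

*Proof.* Take $\delta$ with $(4/5)^{N/m}<\delta\le1$. By Property 3 and Theorem 2, the polytope $y^*+\delta(P_0-y^*)$ has a smaller value of $\Phi$ than the final relaxation. By Property 2, some point $z$ of it was removed, say by the cut at $y^k$. Then
$$f(y^k)\le f(z)\le f(y^*)+\delta\Big(\max_{P_0}f-f(y^*)\Big).$$
Let $\delta$ decrease to $(4/5)^{N/m}$. ∎

## 6 Conclusions

- A **deterministic polynomial** method solves the feasibility problem of [10] with at most $1+4.482\,m\ln(1/\epsilon)$ added constraints.

- Restricting **pairs of constraints** gives the contraction factor $4/5$, which is below the sharp factor $\sqrt e/2$ for ordinary inscribed ellipsoids.

- We do not claim that $4/5$ is sharp, and we have not tested the method computationally. Recentering in $O(1)$ Newton steps, and reaching the center of gravity constant in deterministic polynomial time, are left open.
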